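# A SHORT PROOF OF THE GUO–LIN–YE–ZHANG THEOREM ON THE VALUE FUNCTION OF PARAMETRIC MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Lin, Ye, and Zhang proved that the value function of a parametric mathematical program with equilibrium constraints (MPEC) with $C^1$ data has a directional derivative in every direction, given by a min-max formula. They assume restricted inf-compactness and, at each optimal solution, MPEC relaxed constant rank regularity and the MPEC no nonzero abnormal multiplier constraint qualification. We give a short proof that rests on the inverse function theorem and linear programming duality. The main step moves a perturbed solution to the unperturbed feasible region by solving a single system of equations. The error of this move is absorbed by the complementarity gap of an arbitrary multiplier. With the other two assumptions kept, the proof needs the rank condition only at the reference parameter and gives the derivative in the Hadamard sense.

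**Key words.** mathematical program with equilibrium constraints, value function, directional derivative, relaxed constant rank condition, sensitivity

**AMS subject classifications.** 90C30, 90C31, 90C33

## 1. Introduction.

The data of an optimization model are seldom known exactly, and one would like to know the rate at which the optimal cost changes with them. We study this question for the parametric mathematical program with equilibrium constraints (MPEC)

$$
(\mathrm{MPEC}_p)\qquad \min_{x\in\mathbb R^{n_1}} f(x,p)\quad\text{s.t.}\quad g(x,p)\le 0,\quad h(x,p)=0,\quad 0\le G(x,p)\perp H(x,p)\ge 0 .
$$

Throughout, $f,g,h,G,H$ are $C^1$ on $\mathbb R^{n_1+n_2}$, with values in $\mathbb R$, $\mathbb R^{m_1}$, $\mathbb R^{m_2}$, $\mathbb R^m$, $\mathbb R^m$, respectively. With $\mathcal X(p)$ the feasible region, the value function and the solution set are

$$
\mathcal V(p):=\inf\{f(x,p)\mid x\in\mathcal X(p)\},\qquad \mathcal O(p):=\{x\in\mathcal X(p)\mid f(x,p)=\mathcal V(p)\}.
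$$

For nonlinear programs satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ) and a compactness condition, Gauvin and Dubeau [5] bounded the Dini derivatives of $\mathcal V$. Their bounds may differ when the multipliers are not unique. Janin [12] closed the gap by adding a constant rank condition, which Minchenko and Stakhovski [13, 14] later relaxed; see also [3]. For MPECs, Hu and Ralph [10] computed the derivative under a linear independence condition and inf-compactness. Guo, Lin, Ye, and Zhang [9, Theorem 3.11] then obtained it in every direction under restricted inf-compactness, MPEC relaxed constant rank (MPEC-RCR) regularity, and the MPEC no nonzero abnormal multiplier constraint qualification (MPEC-NNAMCQ). This is the theorem we reprove. More recently, Bai and Ye gave a version with directional assumptions for inequality constraints [1, Proposition 4.3], and estimates for set-constrained problems that are exact when the multiplier is unique [2].

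The difficult half of the theorem is the lower estimate. The proof in [9] imports it in essence from [14, Lemma 5]. That lemma replaces a point $x$ feasible at $p$ by a point $z$ feasible at $p^*$ such that

$$
\|z-x\|=O(\|p-p^*\|)\quad\text{and}\quad g_i(x,p)\le g_i(z,p^*)\le0\ \text{ for all active } i. \tag{1.1}
$$

A limit of the rescaled differences $x-z$ is then feasible for the linearized problem. The argument of [1] also proceeds through such a limit direction. In addition, [9] imports the existence of multipliers from [13] and an error bound from [7].

In this paper, we keep the idea of moving $x$ to a feasible point $z$, but we need neither part of (1.1). We fix a multiplier and allow a move of size $\|p-p^*\|+s$, where $s$ is the complementarity gap of that multiplier at $(x,p)$. Constraints whose values are of this order are set to zero by the inverse function theorem. The others are so negative that they stay satisfied. The move changes the Lagrangian by $o(\|p-p^*\|+s)$, while the objective exceeds the Lagrangian by exactly $s$, so the part $o(s)$ of the error is harmless. The same move also shows that multipliers exist.

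The choice of scale and this absorption (Lemmas 3.4 and 3.6) are the contribution of the paper; we have not found them in earlier proofs. The other ingredients are known. We credit them where they occur and prove all of them except the inverse function theorem and linear programming duality. We also recover [9, Theorem 3.9], which drops the MPEC-NNAMCQ and restricts the directions. The subdifferential estimates of [9, section 4] are a separate subject and are not treated.

## 2. Preliminaries.

Norms are Euclidean, and $P_\Omega(a)$ is the set of points of a closed set $\Omega$ nearest to $a$. For a mapping $\Phi$, the columns of $\nabla\Phi$ are the gradients of its components, and $\Phi_I$ consists of the components with indices in $I$. Pairs $(x,p)$ and $(d_x,d_p)$ are read as column vectors. Subsequences are not relabeled.

### 2.1. Variational analysis and duality.

The limiting normal cone $\mathcal N_\Omega(b^*)$ to a closed set $\Omega$ at $b^*\in\Omega$ consists of all limits of $\alpha_k(a^k-b^k)$ with $\alpha_k\ge0$, $a^k\to b^*$, and $b^k\in P_\Omega(a^k)$; see [15, Theorem 1.6]. We use Farkas' lemma and linear programming duality in the following form.

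**PROPOSITION 2.1.** *Given a matrix $A$, vectors $a,b$, and an index set $I$, let*

$$
Q:=\{q\mid q_i=0\ (i\in I),\ q_i\le0\ (i\notin I)\},\qquad Y:=\{y\mid a+Ay=0,\ y_i\ge0\ (i\notin I)\}.
$$

*If $a^Tw\ge0$ whenever $A^Tw\in Q$, then $Y\neq\emptyset$ and*

$$
\inf\{a^Tw\mid A^Tw+b\in Q\}=\sup\{b^Ty\mid y\in Y\}.
$$

*Both sides are attained if the left-hand problem is feasible, and both equal $+\infty$ otherwise.*

### 2.2. Mappings of constant rank.

The next lemma is a form of the classical rank theorem, with its usual proof (cf. [16, Lemma 2.1]).

**LEMMA 2.2.** *Let $\Phi$ be $C^1$ with $\nabla\Phi$ of constant rank near $x^*$. Then there is $\kappa>0$ such that, for all $x,\hat x$ near $x^*$, some $z$ satisfies*

$$
\Phi(z)=\Phi(\hat x),\qquad \|z-x\|\le\kappa\|\Phi(x)-\Phi(\hat x)\|.
$$

*Proof.* Choose $B$ such that the columns of $\nabla\Phi_B(x^*)$ form a basis of the range of $\nabla\Phi(x^*)$. Choose a matrix $A$ such that $\alpha(x):=(\Phi_B(x),Ax)$ has an invertible derivative at $x^*$. By the inverse function theorem, $\alpha$ maps a small neighborhood of $x^*$ diffeomorphically onto a product of two open balls, and $\alpha^{-1}$ is Lipschitzian with some constant $\kappa$.

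The mapping $(\xi,\eta)\mapsto\Phi(\alpha^{-1}(\xi,\eta))$ has rank $|B|$, and its components in $B$ equal $\xi$. Its derivative in $\eta$ therefore vanishes, so it depends on $\xi$ alone. Take $z:=\alpha^{-1}(\Phi_B(\hat x),Ax)$. ∎

## 3. Directional differentiability of the value function.

We begin with the definitions used in [9]. For $x^*\in\mathcal X(p^*)$, with all functions evaluated at $(x^*,p^*)$, put

$$
I_g^*:=\{i\mid g_i=0\},\quad \mathcal I^*:=\{i\mid G_i=0<H_i\},\quad \mathcal J^*:=\{i\mid G_i=H_i=0\},\quad \mathcal K^*:=\{i\mid G_i>0=H_i\}.
$$

Let $c=(c_1,\dots,c_\ell)$ list the active constraint functions

$$
g_i\ (i\in I_g^*),\qquad h_i\ (1\le i\le m_2),\qquad -G_i\ (i\in\mathcal I^*\cup\mathcal J^*),\qquad -H_i\ (i\in\mathcal K^*\cup\mathcal J^*),
$$

so that $c(x^*,p^*)=0$. Let $E$ be the set of positions of $h$, $-G_{\mathcal I^*}$, and $-H_{\mathcal K^*}$ in this list. For $\mathcal J\subseteq\mathcal J^*$, let $E_{\mathcal J}$ consist of $E$ and the positions of $-G_{\mathcal J}$ and $-H_{\mathcal J^*\setminus\mathcal J}$, and set

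$$
Q_{\mathcal J}:=\{q\in\mathbb R^\ell\mid q_i=0\ (i\in E_{\mathcal J}),\ q_i\le0\ (i\notin E_{\mathcal J})\}.
$$

Strict inequalities persist under small changes. Hence, for $(x,p)$ near $(x^*,p^*)$,

$$
x\in\mathcal X(p)\iff c(x,p)\in Q_{\mathcal J}\ \text{ for some }\mathcal J\subseteq\mathcal J^*. \tag{3.1}
$$

The linearized feasible set in a direction $d_p$ is $\mathbb L(x^*,p^*;d_p):=\bigcup_{\mathcal J\subseteq\mathcal J^*}\mathbb L_{\mathcal J}(x^*,p^*;d_p)$, where

$$
\mathbb L_{\mathcal J}(x^*,p^*;d_p):=\{d_x\mid\nabla c(x^*,p^*)^T(d_x,d_p)\in Q_{\mathcal J}\}.
$$

The Lagrangian and the multiplier set of the piece $\mathcal J$ are

$$
\mathcal L(x,p;y):=f(x,p)+y^Tc(x,p),\qquad \mathcal B_{\mathcal J}(x^*,p^*):=\{y\mid\nabla_x\mathcal L(x^*,p^*;y)=0,\ y_i\ge0\ (i\notin E_{\mathcal J})\}.
$$

These are the objects $\mathcal L^1$ and $\mathcal B_{\mathcal J}$ of [9], with the zero multipliers of the inactive constraints left out. All of this notation depends on $x^*$.

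Finally, $\mathcal X(p)=\{x\mid F(x,p)\in\Lambda\}$, where

$$
F:=(g,h,G_1,H_1,\dots,G_m,H_m),\qquad \Lambda:=\mathbb R_-^{m_1}\times\{0\}^{m_2}\times\{(a,b)\in\mathbb R^2\mid 0\le a\perp b\ge0\}^m .
$$

**DEFINITION 3.1** (see [8, 9]). *MPEC-RCR regularity* holds at $x^*\in\mathcal X(p^*)$ if, for every $I$ with $E\subseteq I\subseteq\{1,\dots,\ell\}$, the rank of $\nabla_xc_I(x,p)$ is constant for $(x,p)$ near $(x^*,p^*)$. The weaker *MPEC relaxed constant rank constraint qualification* (MPEC-RCRCQ) asks for this only with $p=p^*$ fixed.

**DEFINITION 3.2** (see [9]). The *MPEC-NNAMCQ* holds at $x^*\in\mathcal X(p^*)$ if the only $y\in\mathcal N_\Lambda(F(x^*,p^*))$ with $\nabla_xF(x^*,p^*)y=0$ is $y=0$.

**DEFINITION 3.3** (see [4, Hypothesis 6.5.1]). *Restricted inf-compactness* holds around $p^*$ if $\mathcal V(p^*)$ is finite and, for some compact set $\Omega$ and some $\epsilon_0>0$, we have $\mathcal O(p)\cap\Omega\ne\emptyset$ whenever $\|p-p^*\|<\epsilon_0$ and $\mathcal V(p)<\mathcal V(p^*)+\epsilon_0$.

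The rank condition enters the proof of the main theorem only through the following lemma. Sorting inequalities along a subsequence by their size is a familiar device for linear systems. Here it matters that the scale $r_k$ may be chosen freely above the constraint violation.

**LEMMA 3.4.** *Let the MPEC-RCRCQ hold at $x^*\in\mathcal X(p^*)$, and let $\mathcal J\subseteq\mathcal J^*$. Suppose that $x^k\to x^*$, $0<r_k\to0$, and $\operatorname{dist}(c(x^k,p^*),Q_{\mathcal J})=O(r_k)$. Then, along a subsequence, there are $z^k\in\mathcal X(p^*)$ such that $\|z^k-x^k\|=O(r_k)$ and*

$$
c_i(z^k,p^*)=0\quad\text{for every } i \text{ with } c_i(x^k,p^*)=O(r_k).
$$

*Proof.* The ratios $c_i(x^k,p^*)/r_k$ are bounded above for all $i$, and bounded for $i\in E_{\mathcal J}$. Pass to a subsequence along which each ratio is either bounded or tends to $-\infty$. Let $I\supseteq E_{\mathcal J}$ be the set of indices of the bounded ones.

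Lemma 2.2, with $\Phi=c_I(\cdot,p^*)$ and $\hat x=x^*$, gives $z^k$ with $c_I(z^k,p^*)=0$ and $\|z^k-x^k\|=O(r_k)$. For $i\notin I$, since $c$ is locally Lipschitzian,

$$
c_i(z^k,p^*)/r_k=c_i(x^k,p^*)/r_k+O(1)\to-\infty .
$$

Thus $c(z^k,p^*)\in Q_{\mathcal J}$ for large $k$, and $z^k\in\mathcal X(p^*)$ by (3.1). ∎

A first choice of $r_k$ recovers the existence of multipliers, which is known from [13, Theorem 1].

**LEMMA 3.5.** *Let the MPEC-RCRCQ hold at $x^*\in\mathcal O(p^*)$. For every $\mathcal J\subseteq\mathcal J^*$ and every $d_p$, the set $\mathcal B_{\mathcal J}(x^*,p^*)$ is nonempty and*

$$
v_{\mathcal J}(x^*):=\inf_{d_x\in\mathbb L_{\mathcal J}(x^*,p^*;d_p)}\nabla f(x^*,p^*)^T(d_x,d_p)=\sup_{y\in\mathcal B_{\mathcal J}(x^*,p^*)}\nabla_p\mathcal L(x^*,p^*;y)^Td_p . \tag{3.2}
$$

*Both sides are attained if $\mathbb L_{\mathcal J}(x^*,p^*;d_p)\ne\emptyset$, and both equal $+\infty$ otherwise.*

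*Proof.* Let $\nabla_xc(x^*,p^*)^Tw\in Q_{\mathcal J}$. Put $x^k:=x^*+w/k$ and

$$
r_k:=k^{-2}+\operatorname{dist}(c(x^k,p^*),Q_{\mathcal J})=o(1/k).
$$

Lemma 3.4 gives feasible points $z^k=x^*+w/k+o(1/k)$ along a subsequence. Since $x^*$ is optimal, $\nabla_xf(x^*,p^*)^Tw\ge0$. Now apply Proposition 2.1 with $A=\nabla_xc$, $a=\nabla_xf$, and $b=\nabla_pc^Td_p$, all at $(x^*,p^*)$, and add $\nabla_pf(x^*,p^*)^Td_p$ to both sides. ∎

A second choice of $r_k$ shows that every multiplier gives a lower estimate. This is the key step.

**LEMMA 3.6.** *Let the MPEC-RCRCQ hold at $x^*\in\mathcal O(p^*)$, and let $\mathcal J\subseteq\mathcal J^*$. Suppose that $t_k\downarrow0$, $p^k=p^*+t_kd_p+o(t_k)$, $x^k\to x^*$, and $c(x^k,p^k)\in Q_{\mathcal J}$. Then, for every $y\in\mathcal B_{\mathcal J}(x^*,p^*)$,*

$$
\liminf_{k\to\infty}\frac{f(x^k,p^k)-\mathcal V(p^*)}{t_k}\ \ge\ \nabla_p\mathcal L(x^*,p^*;y)^Td_p .
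$$

*Proof.* Pass to a subsequence that realizes the lower limit. Set

$$
s_k:=-y^Tc(x^k,p^k)=\sum_{i=1}^{\ell}|y_i|\,|c_i(x^k,p^k)|,\qquad r_k:=t_k+s_k\to0 .
$$

We have $c(x^k,p^*)=c(x^k,p^k)+O(t_k)$. Hence $\operatorname{dist}(c(x^k,p^*),Q_{\mathcal J})=O(r_k)$, and $c_i(x^k,p^*)=O(r_k)$ whenever $y_i\ne0$. Along a subsequence, Lemma 3.4 gives $z^k\in\mathcal X(p^*)$ with $\|z^k-x^k\|=O(r_k)$ and $y^Tc(z^k,p^*)=0$. In particular, $\mathcal L(z^k,p^*;y)=f(z^k,p^*)\ge\mathcal V(p^*)$.

Since $\nabla_x\mathcal L(x^*,p^*;y)=0$ and $\nabla\mathcal L$ is continuous, the mean value theorem yields $\epsilon_k\to0$ such that

$$
\begin{aligned}
f(x^k,p^k)-\mathcal V(p^*)&\ge s_k+\mathcal L(x^k,p^k;y)-\mathcal L(z^k,p^*;y)\\
&=s_k+t_k\nabla_p\mathcal L(x^*,p^*;y)^Td_p+\epsilon_k(t_k+s_k).
\end{aligned}
$$

For large $k$ we have $(1+\epsilon_k)s_k\ge0$. Drop this term and divide by $t_k$. ∎

For the upper estimate we need a known error bound ([7, Lemma 3.1]; see also [6]). We prove it by the standard penalization argument; cf. [11].

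**LEMMA 3.7.** *Let the MPEC-NNAMCQ hold at $x^*\in\mathcal X(p^*)$. Then there is $\sigma>0$ such that, for every $(x,p)$ near $(x^*,p^*)$, some $z\in\mathcal X(p)$ satisfies $\sigma\|z-x\|\le\operatorname{dist}(F(x,p),\Lambda)$.*

*Proof.* There is $\sigma>0$ such that

$$
\|\nabla_xF(z,p)(F(z,p)-b)\|>\sigma\|F(z,p)-b\| \tag{3.3}
$$

whenever $\|(z,p)-(x^*,p^*)\|<\sigma$, $F(z,p)\notin\Lambda$, and $b\in P_\Lambda(F(z,p))$. Otherwise, take counterexamples for $\sigma=1/k$ and normalize the vectors $F(z,p)-b$. A cluster point is a unit vector that violates Definition 3.2.

Given $(x,p)$, let $z$ minimize the continuous coercive function

$$
\xi\mapsto\operatorname{dist}(F(\xi,p),\Lambda)+\sigma\|\xi-x\|.
$$

Comparison with $\xi=x$ gives $\sigma\|z-x\|\le\operatorname{dist}(F(x,p),\Lambda)$. So $(z,p)$ is within $\sigma$ of $(x^*,p^*)$ once $(x,p)$ is close enough to that point.

Suppose that $F(z,p)\notin\Lambda$. Take $b\in P_\Lambda(F(z,p))$ and put $\psi(\xi):=\|F(\xi,p)-b\|$. By minimality and the triangle inequality, $\psi(\xi)\ge\psi(z)-\sigma\|\xi-z\|$ for all $\xi$. As $\psi$ is differentiable at $z$, we get $\|\nabla\psi(z)\|\le\sigma$, contrary to (3.3). ∎

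We can now prove the main theorem. It contains [9, Theorem 3.11], because MPEC-RCR regularity implies the MPEC-RCRCQ.

**THEOREM 3.8.** *Let restricted inf-compactness hold around $p^*$, and let the MPEC-RCRCQ and the MPEC-NNAMCQ hold at every $x^*\in\mathcal O(p^*)$. Then, for every $d_p\in\mathbb R^{n_2}$, the limit*

$$
\mathcal{DV}(p^*;d_p)=\lim_{t\downarrow0,\ d\to d_p}\frac{\mathcal V(p^*+td)-\mathcal V(p^*)}{t}
$$

*exists and is finite, and*

$$
\begin{aligned}
\mathcal{DV}(p^*;d_p)&=\min_{x^*\in\mathcal O(p^*)}\ \min_{d_x\in\mathbb L(x^*,p^*;d_p)}\nabla f(x^*,p^*)^T(d_x,d_p)\\
&=\min_{x^*\in\mathcal O(p^*)}\ \min_{\mathcal J\subseteq\mathcal J^*}\ \max_{y\in\mathcal B_{\mathcal J}(x^*,p^*)}\nabla_p\mathcal L(x^*,p^*;y)^Td_p .
\end{aligned} \tag{3.4}
$$

*Here the maximum of an unbounded linear program is read as $+\infty$.*

*Proof.* Fix $t_k\downarrow0$ and $p^k=p^*+t_kd_p+o(t_k)$. Put

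$$
\Delta_k:=\frac{\mathcal V(p^k)-\mathcal V(p^*)}{t_k},\qquad v:=\inf_{x^*\in\mathcal O(p^*)}\ \min_{\mathcal J\subseteq\mathcal J^*}v_{\mathcal J}(x^*).
$$

Note that $\mathcal O(p^*)\ne\emptyset$ by Definition 3.3.

(a) *Upper estimate.* We claim that, for each $x^*\in\mathcal O(p^*)$, the set $\mathbb L(x^*,p^*;d_p)$ is nonempty and

$$
\limsup_{k\to\infty}\Delta_k\le\nabla f(x^*,p^*)^T(d_x,d_p)\qquad\forall\, d_x\in\mathbb L(x^*,p^*;d_p). \tag{3.5}
$$

Lemma 3.7 at $(x^*,p^k)$ gives $z^k\in\mathcal X(p^k)$ with $z^k-x^*=O(t_k)$. By (3.1), any cluster point of $(z^k-x^*)/t_k$ lies in $\mathbb L(x^*,p^*;d_p)$, so this set is nonempty.

If $d_x$ is any of its elements, then $F(x^*,p^*)+t\nabla F(x^*,p^*)^T(d_x,d_p)\in\Lambda$ for small $t>0$. Hence $\operatorname{dist}(F(x^*+t_kd_x,p^k),\Lambda)=o(t_k)$. Lemma 3.7 now gives points of $\mathcal X(p^k)$ of the form $x^*+t_kd_x+o(t_k)$, and evaluating $f$ at them proves (3.5).

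(b) *Lower estimate.* By (a), $\limsup_k\Delta_k\le v<+\infty$. Pass to a subsequence that realizes $\liminf_k\Delta_k$. Since $\mathcal V(p^k)\le\mathcal V(p^*)+O(t_k)$, restricted inf-compactness provides $x^k\in\mathcal O(p^k)$ converging, along a further subsequence, to some $\bar x$. By continuity, $\bar x\in\mathcal X(p^*)$ and $f(\bar x,p^*)\le\mathcal V(p^*)$, so $\bar x\in\mathcal O(p^*)$.

By (3.1) at $\bar x$, we may assume that $c(x^k,p^k)\in Q_{\mathcal J}$ for one fixed $\mathcal J$. Apply Lemma 3.6 to each $y\in\mathcal B_{\mathcal J}(\bar x,p^*)$ and use (3.2). For the original sequence, this gives

$$
v\le v_{\mathcal J}(\bar x)\le\liminf_{k\to\infty}\Delta_k\le\limsup_{k\to\infty}\Delta_k\le v .
$$

Thus $\Delta_k\to v$, and the infimum defining $v$ is attained at $\bar x$. Lemma 3.5 shows that $v>-\infty$ and that $v$ equals both expressions in (3.4). ∎

*Remark 3.9.* The convention on the maximum is needed in [9] as well. The system $0\le x+p\perp x\ge0$ satisfies MPEC-RCR regularity and the MPEC-NNAMCQ at the origin. Yet for $d_p=1$, the linearized piece $d_x+d_p=0$, $d_x\ge0$ is empty. Such pieces do not affect the minimum in (3.4).

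The MPEC-NNAMCQ was used only in part (a). We therefore also obtain [9, Theorem 3.9], without the induction on the number of complementarity constraints used there. For $x^*\in\mathcal O(p^*)$, the tightened feasible region is

$$
\mathcal X_T(p):=\{x\mid g(x,p)\le0,\ h(x,p)=0,\ G_{\mathcal I^*\cup\mathcal J^*}(x,p)=0,\ H_{\mathcal K^*\cup\mathcal J^*}(x,p)=0\}.
$$

As in the feasible arc constructions of [12, 16], the proof holds fixed the constraints that are tangent to a given direction.

**THEOREM 3.10.** *Let restricted inf-compactness hold around $p^*$, and let MPEC-RCR regularity hold at every $x^*\in\mathcal O(p^*)$. Let $d_p$ be such that, for each $x^*\in\mathcal O(p^*)$, there are a vector $w$ and points*

$$
a(t)=x^*+tw+o(t)\in\mathcal X_T(p^*+td_p)\quad\text{for small } t>0 .
$$

*Then $\lim_{t\downarrow0}t^{-1}(\mathcal V(p^*+td_p)-\mathcal V(p^*))$ exists, is finite, and is given by (3.4).*

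*Proof.* Let $t_k\downarrow0$ and $p^k:=p^*+t_kd_p$. It suffices to prove the claim in part (a) above, since part (b) then applies unchanged. Fix $x^*\in\mathcal O(p^*)$. For every $\mathcal J$ we have $c(a(t_k),p^k)\in Q_{\mathcal J}$, and hence $w\in\mathbb L_{\mathcal J}(x^*,p^*;d_p)$.

Take $d_x\in\mathbb L_{\mathcal J}(x^*,p^*;d_p)$ and $\theta\in(0,1)$, and put

$$
e:=(1-\theta)d_x+\theta w,\qquad I:=\{i\mid\nabla c_i(x^*,p^*)^T(e,d_p)=0\}\supseteq E_{\mathcal J}.
$$

A positive combination of two nonpositive numbers vanishes only if both do. So $\nabla c_I(x^*,p^*)^T(w,d_p)=0$, and therefore

$$
c_I(x^*+t_ke,p^k)-c_I(a(t_k),p^k)=o(t_k).
$$

The mapping $\Phi(x,p):=(c_I(x,p),p)$ has the locally constant rank $n_2+\operatorname{rank}\nabla_xc_I$. Lemma 2.2 thus gives $z^k=x^*+t_ke+o(t_k)$ with $c_I(z^k,p^k)=c_I(a(t_k),p^k)$. For $i\notin I$ and large $k$,

$$
c_i(z^k,p^k)=t_k\nabla c_i(x^*,p^*)^T(e,d_p)+o(t_k)<0 .
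$$

Hence $c(z^k,p^k)\in Q_{\mathcal J}$, and $z^k\in\mathcal X(p^k)$ by (3.1). It follows that $\limsup_k\Delta_k\le\nabla f(x^*,p^*)^T(e,d_p)$. Letting $\theta\downarrow0$ gives (3.5). ∎

We close with an example to which Theorem 3.8 applies although MPEC-RCR regularity fails.

*Example 3.11.* Take $m=0$, $p^*=0$, and the problem

$$
\min_x\ (x_1-1)^2-x_2\quad\text{s.t.}\quad x_2\le0,\quad x_2+px_1\le0 .
$$

For $p\le0$, the solution is $(1,0)$ and $\mathcal V(p)=0$. For small $p>0$, the solution is $(1-p/2,\,-p+p^2/2)$ and $\mathcal V(p)=p-p^2/4$. Restricted inf-compactness therefore holds.

The constraint gradients are $(0,1)$ and $(p,1)$. Their rank is one at $p=0$ and two otherwise, so MPEC-RCR regularity fails at $x^*=(1,0)$. The MPEC-RCRCQ and the MPEC-NNAMCQ both hold there. The multipliers are the $y\ge0$ with $y_1+y_2=1$, and (3.4) gives $\mathcal{DV}(0;d_p)=\max_y y_2d_p=\max(0,d_p)$, in agreement with the formula for $\mathcal V$.
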